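# Smoothness versus Tempering in Randomised Kernel Quadrature

Claude

*Autonomous unpublished manuscript*

**Abstract.** On $\mathbb R^d$, the nodes of kernel quadrature are often drawn from a tempered version $p\propto\pi^\beta$ of the integration density $\pi$. We ask whether a smoother kernel can do the work of tempering. For light-tailed targets, no Sobolev order brings the worst-case error below $n^{-1/\beta-o(1)}$. For stationary kernels ranging from Gevrey smoothness to analyticity in a strip, we determine the logarithm of the error up to a factor $1+o(1)$. It is governed by an explicit horizon, at which the posterior variance of the integrand passes from negligible to its prior value. For Gaussian targets, the exponent first improves when the log spectral density is of order $-|\xi|/\sqrt{\log|\xi|}$. For a standard Gaussian target and an inverse multiquadric kernel of length-scale $\ell$, the posterior variance of the integral is $\exp\{-(1+o(1))(\ell\log n)^2/(\varpi d)^2\}$ for every $\beta$, where $\varpi=3.14159\ldots$. These gains require extremely large quadrature weights. We also find the best exponent among all designs whose nodes have marginal density $p$. It is attained by placing the nodes on a few random rays, and in the last example it exceeds the exponent of independent sampling by the factor $d^2$.

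**Keywords:** Bayesian Quadrature, Tempering, Analytic Kernels, Quasi-Analytic Classes, Gaussian Process Extrapolation

## 1 Introduction

Many integrals in statistics are taken against a distribution with unbounded support, whereas a finite set of evaluation points occupies a bounded region. The accuracy of a high-order method then depends on what it can infer about the tails, as well as on how closely it interpolates in the bulk.

Let $\Pi$ be a probability measure on $\mathbb R^d$ with density $\pi$. Kernel quadrature estimates the integral of $f$ by integrating its kernel interpolant at $n$ nodes. The squared worst-case error $V_n$ of this rule is also the posterior variance of Bayesian quadrature (Briol et al., 2019; Mahsereci and Karvonen, 2026).

When the nodes are random, their law matters a great deal. Briol et al. (2017) documented this and proposed to sample from a tempered density. Bandoni et al. (2026) derived a rule for the exponent. For a kernel of Sobolev order $\alpha$, and under regularity conditions on $\pi$, independent samples from $p\propto\pi^\gamma$ with $\gamma=2d/(2\alpha+d)$ reach the minimax rate $n^{-\alpha/d}$ up to a logarithm.

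Their Gaussian experiment contains a marked contrast. Moving from the Matérn $3/2$ to the Matérn $7/2$ kernel lowers the average posterior variance by three orders of magnitude under the tempered proposals, but only by a factor of about two under $p=\pi$. This suggests the question studied here. *If the proposal is held fixed, how smooth must the kernel be before smoothness pays off again, and can smoothness make tempering unnecessary?*

Sampling inequalities do not settle this question, because they control the integrand only where there are nodes. A sufficiently smooth function is also constrained at some distance from the data. In one variable, this effect belongs to the theory of quasi-analytic classes (Hirschman, 1950a,b; Bang, 1953; Nazarov et al., 2004). For quadrature, the distance has to be known with its exact leading constant, since it enters the exponent of the error. It also has to be known for scattered points in $\mathbb R^d$, whose spacing varies by powers of $n$ across the sample.

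In this paper, we compute that distance and deduce matching upper and lower asymptotics for $\log V_n$. The results cover targets with $-\log\pi$ of any polynomial order, every $\beta>0$, and a range of nuggets. For Gaussian targets, there is a critical smoothness at which the contributions of tempering and of the kernel add up in the exponent. Below it only tempering counts, and above it only the kernel does. For exponential tails, inverse multiquadric kernels give an algebraic rate with a phase transition in the length-scale. For heavier tails, analyticity does not improve the exponent. We then optimise over all joint laws of the nodes with marginal $p$, and find that independence can be far from optimal when $d\ge2$. We are not aware of earlier matching bounds for these kernels with random nodes on $\mathbb R^d$.

**Outline.** Sections 2 and 3 give notation and background. Section 4 states the results, and Section 5 discusses their scope. All proofs are in Appendix A.

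## 2 Notations

We write $|\cdot|$ for the Euclidean norm and $\mathsf B(x,r)$ for a closed Euclidean ball. Since $\pi$ denotes the target density, the number $3.14159\ldots$ is written $\varpi$. We set $\Pi(f)=\int f\pi$, and normalise Fourier transforms by $f(x)=\int e^{i\xi\cdot x}\widehat f(\xi)\,\mathrm d\xi$.

The fill distance of a set $\mathsf Y$ on a set $\mathsf C$ is $\rho(\mathsf Y,\mathsf C)=\sup_{x\in\mathsf C}\inf_{y\in\mathsf Y}|x-y|$. A set is $h$-separated if its distinct points are at distance at least $h$. The relation $a_n\sim b_n$ means $a_n/b_n\to1$. Positive constants $c$ and $C$ may change from line to line. They do not depend on $n$, on the nodes or on the integrand.

## 3 Bayesian Quadrature

**Problem formulation.** Let $k$ be a bounded continuous kernel with reproducing kernel Hilbert space $(\mathcal H_k,\|\cdot\|_k)$. We condition the prior $\mathcal{GP}(0,k)$ on values at $x_1,\dots,x_n$, with a nugget $\eta^2\ge0$ added to the diagonal of the Gram matrix. Exact evaluation corresponds to $\eta=0$. The posterior variance of a bounded linear functional $\mathcal L$ on $\mathcal H_k$ is

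$$
\min_{\omega\in\mathbb R^n}\Big\{\sup_{\|f\|_k\le1}\Big|\mathcal L(f)-\sum_i\omega_if(x_i)\Big|^2+\eta^2|\omega|^2\Big\}
=\sup_{f\ne0}\frac{\mathcal L(f)^2}{\|f\|_k^2+\eta^{-2}\sum_if(x_i)^2}.\tag{1}
$$

For $\eta=0$, the last supremum is over functions that vanish at the nodes, and the sum is omitted. Both sides equal the squared distance in $\mathcal H_k\oplus\mathbb R^n$ from the representer of $\mathcal L$ to the span of the vectors $(k(\cdot,x_i),\eta e_i)$.

We denote this variance by $V_n$ when $\mathcal L=\Pi$, and by $\sigma_n(z)^2$ when $\mathcal L$ is evaluation at $z$. By (1),

$$
V_n^{1/2}\le\int\sigma_n(z)\pi(z)\,\mathrm dz,\qquad \sigma_n(z)^2\le k(z,z).\tag{2}
$$

**Stationary kernels.** If $k(x,y)=\int e^{i\xi\cdot(x-y)}S(\xi)\,\mathrm d\xi$ for an even, positive and integrable spectral density $S$, then $\|f\|_k^2=\int|\widehat f|^2/S$. Our main example is the inverse multiquadric, or rational quadratic, kernel

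$$
k(x,y)=\big(1+|x-y|^2/\ell^2\big)^{-r},\qquad \ell,r>0.\tag{3}
$$

Its spectral density is proportional to $|\xi|^{r-d/2}K_{r-d/2}(\ell|\xi|)$, where $K$ is the modified Bessel function. Hence $\log(1/S(\xi))\sim\ell|\xi|$.

**Existing guarantees.** On bounded convex domains, independent uniform nodes are rate-optimal for integration in Sobolev Hilbert spaces (Krieg and Sonnleitner, 2024). On bounded domains, analytic kernels give errors that are exponentially small in terms of the fill distance (Rieger and Zwicknagl, 2010). On $\mathbb R^d$, fast rates are known for sampling laws built from the kernel (Bach, 2017), and for deterministic rules with the Gaussian kernel (Karvonen et al., 2021). For nodes drawn from a standard Gaussian target on $\mathbb R$, Bandoni et al. (2026, Section 5.2.3) obtain $\mathbb E V_n=\mathcal O(n^{-2}(\log n)^{5/2})$ for every Sobolev order.

As for extrapolation, Yarotsky (2013) showed that a univariate process with exponentially decaying spectrum is determined by infinitely many values in a bounded interval. Demanet and Townsend (2019) and Trefethen (2020) quantify the accuracy lost in univariate analytic continuation from inexact data.

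## 4 Extrapolation Theory for Kernel Quadrature

### 4.1 Limitations of Finite Smoothness

We consider targets for which $\log\pi$ is locally bounded and

$$
-\log\pi(x)\sim b\,\|x\|_\star^q\qquad\text{as }|x|\to\infty.\tag{4}
$$

Here $b,q>0$, and $\|\cdot\|_\star$ is a norm, scaled so that $\min_{|e|=1}\|e\|_\star=1$. The proposal is $p\propto\pi^\beta$, with $\beta>0$ fixed. Except in Section 4.6, the nodes are the first $n$ terms of a sequence of independent samples from $p$.

**Proposition 1.** *Assume (4), let $\eta=0$, and let $\mathcal H_k$ be norm-equivalent to the Sobolev space on $\mathbb R^d$ of integer order $\alpha>d/2$. Then, almost surely,*

$$
V_n^{1/2}=n^{-\min\{\alpha/d,\,1/\beta\}+o(1)}.
$$

The sample ends where $p$ is about $1/n$, and the region beyond has $\Pi$-mass $n^{-1/\beta+o(1)}$. A compactly supported bump placed there is not detected by any node. In particular, when $p=\pi$, raising $\alpha$ above $d$ leaves the exponent unchanged.

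### 4.2 Main idea and overview

The following description is heuristic. Write $S(\xi)\approx e^{-2W(|\xi|)}$. Nodes with spacing $1/N$ determine the integrand locally up to an error of about $e^{-W(N)}$. At that precision, the integrand behaves like a bounded holomorphic function on a strip of half-width $W(N)/N$. Along a strip of half-width $a$, the number of correct digits shrinks by the factor $e^{-\varpi t/(2a)}$ over a distance $t$. The digits are therefore exhausted after the distance

$$
\Lambda(N)=\frac2\varpi\int_1^N\frac{W(t)}{t^2}\,\mathrm dt.\tag{5}
$$

This is the logarithmic integral of the Denjoy–Carleman theorem. In one variable, its appearance with the constant $2/\varpi$ goes back to Hirschman (1950a,b); see Nazarov et al. (2004, Section 1).

The layer of the sample on which $np\approx n^u$ has spacing $n^{-u/d}$. Inner layers are denser and extrapolate further, while outer layers start closer to the tails. The error is determined by the layer that reaches furthest. Proving that nothing can be inferred beyond this point requires a replacement for the compactly supported bump, which $\mathcal H_k$ no longer contains when $\Lambda$ is unbounded.

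### 4.3 Admissible weights and the horizon

We call a continuous, non-decreasing function $W:[0,\infty)\to[0,\infty)$ *admissible* if $a(t)=W(t)/t$ is bounded and non-increasing, and $W(t)\ge t^\kappa$ for some $\kappa>0$ and all large $t$.

**Assumptions.**

**(H1)** The kernel is stationary, $1/S$ is locally bounded, and $\log(1/S(\xi))\sim2W(|\xi|)$ as $|\xi|\to\infty$ for an admissible $W$.

**(H2)** The function $\log\pi$ is locally bounded and satisfies (4), and $p\propto\pi^\beta$.

**(H3)** The nugget is given by $\eta=e^{-L_n}$, where $L_n\in[1,\infty]$ and $L_n/(\log n)^A\to\infty$ for every $A>0$.

Condition (H1) covers Gevrey kernels, for which $W(t)\sim t^\kappa$ with $\kappa<1$, kernels of the form (3), and quasi-analytic kernels in between. It excludes the Gaussian kernel. Condition (H2) requires no smoothness or doubling property of $\pi$. Condition (H3) includes exact evaluation, $L_n=\infty$.

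For $u\in[0,1]$ and $v\ge0$, set

$$
r_n(u)=\Big\{\frac{(1-u)\log n}{\beta b}\Big\}^{1/q},\qquad \Lambda_n(v)=\Lambda\big(\min\{n^v,L_n\}\big).
$$

Thus $r_n(u)$ is the radius at which $np\approx n^u$. For $D\ge1$, define

$$
H_{n,D}=\max_{0\le u\le1}\big\{r_n(u)+\Lambda_n(u/D)\big\}.\tag{6}
$$

We call $H_n=H_{n,d}$ the *horizon*. Since $a$ is bounded, $r_n(0)\le H_{n,D}\le r_n(0)+C\log n$.

### 4.4 Error asymptotics and posterior guarantees

The pointwise posterior variance has a sharp transition at the horizon.

**Theorem 2.** *Assume (H1)–(H3). For every $\varepsilon\in(0,1)$ and $A>0$, the following hold almost surely.*

*(a) For all large $n$, $\sigma_n(z)\le\exp\{-(\log n)^A\}$ whenever $\|z\|_\star\le(1-\varepsilon)H_n$.*

*(b) As $n\to\infty$, $\inf\{\sigma_n(z)^2:|z|\ge(1+\varepsilon)H_n\}\to k(0,0)$.*

The two regions meet, up to $\varepsilon$, in the directions where $\pi$ decays most slowly. These directions determine the integration error.

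**Theorem 3.** *Assume (H1)–(H3). Then, almost surely,*

$$
\log V_n\sim-2b\,H_n^q.\tag{7}
$$

*The same equivalence holds for $\log\mathbb EV_n$.*

Allowing a nugget in Theorem 3 has a consequence for exact evaluations. A rule with weights of moderate size cannot pass the barrier of Proposition 1.

**Corollary 4.** *Assume (H1) and (H2), and fix $A>0$. Almost surely, uniformly over all weights with $\sum_i|\omega_i|\le\exp\{(\log n)^A\}$,*

$$
\sup_{\|f\|_k\le1}\Big|\Pi(f)-\sum_i\omega_if(x_i)\Big|\ge n^{-1/\beta-o(1)}.
$$

### 4.5 Gaussian, exponential and Student targets

In this subsection, $\eta=0$.

**Proposition 5.** *Let $\Pi$ be a non-degenerate Gaussian measure whose covariance has largest eigenvalue $s^2$. Assume (H1) with $\log(1/S(\xi))\sim\ell|\xi|(\log|\xi|)^{-\tau}$, where $\ell>0$ and $\tau\ge0$. The following hold almost surely.*

*(a) If $\tau>1/2$, then $V_n^{1/2}=n^{-1/\beta+o(1)}$.*

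*(b) If $\tau=1/2$, then $V_n^{1/2}=n^{-1/\beta-2\ell^2/(\varpi^2s^2d)+o(1)}$.*

*(c) If $\tau<1/2$, then*

$$
\log V_n\sim-\Big\{\frac{\ell}{\varpi s(1-\tau)}\Big\}^2\Big(\frac{\log n}{d}\Big)^{2-2\tau}.
$$

The integral (5) diverges for all $\tau\le1$, so quasi-analyticity alone does not improve the exponent. The kernels (3) correspond to $\tau=0$. For them, the temperature disappears from the leading term.

**Proposition 6.** *Assume (H1) and (H2). If $q<1$, then $V_n^{1/2}=n^{-1/\beta+o(1)}$ almost surely. If $q=1$ and $k$ is given by (3), then, almost surely,*

$$
V_n^{1/2}=n^{-\max\{1/\beta,\ b\ell/(\varpi d)\}+o(1)}.
$$

For Laplace and logistic targets, these analytic kernels therefore converge only algebraically. Tempering improves the exponent over $p=\pi$ only if $\beta<\min\{1,\varpi d/(b\ell)\}$.

**Proposition 7.** *Let $\Pi$ be the standard Student law on $\mathbb R^d$ with $\nu$ degrees of freedom, and let $p\propto\pi^\beta$ with $\beta>d/(\nu+d)$. Assume (H1) with $S$ bounded. Then*

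$$
\frac{\log V_n^{1/2}}{\log n}\longrightarrow-\frac{\nu+d/2}{\beta(\nu+d)}\qquad\text{in probability}.
$$

This limit does not depend on the kernel.

### 4.6 Lower bounds for dependent designs

Stationary Markov chains, randomised quasi-Monte Carlo points and stratified samples in random order can all have marginal density $p$. We now determine how much such dependence can achieve.

For $d\ge2$, define the *ray design* as follows. Let $X$ have density $p$. Draw $J_n=\lceil\exp\sqrt{\log n}\,\rceil$ independent directions with the law of $X/|X|$, and share the $n$ nodes evenly among them. Given the directions, draw the radii independently from the conditional law of $|X|$. Each node then has density $p$.

**Theorem 8.** *Assume (H1)–(H3).*

*(a) For every sequence of random designs in which each node has density $p$, and every $\varepsilon>0$,*

$$
\mathbb P\big[\log V_n\ge-2(1+\varepsilon)\,b\,H_{n,1}^q\big]\to1.
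$$

*(b) For the ray design, $\log V_n/H_{n,1}^q\to-2b$ in probability.*

The best design thus replaces $d$ by $1$ in the horizon. For exact evaluations, a Gaussian target and the kernel (3), this multiplies $\log V_n$ by $d^2$. Nodes concentrated on a line give more correct digits than the same number of nodes spread through space, and the range of extrapolation depends on those digits.

## 5 Discussion

Within the class (H1), smoothness can replace tempering when the target has exponential or lighter tails and the kernel is close enough to analytic. Corollary 4 shows that the substitution is numerically unstable. For rules whose weights are polynomially bounded, every fixed $\beta$ imposes the limit $n^{-1/\beta-o(1)}$.

Power proposals are also far from optimal for these kernels. By Theorem 3, they always give $\log(1/V_n)=\mathcal O((\log n)^{\max\{1,q\}})$. In contrast, the proof of Proposition 7 shows that Student nodes give $\sigma_n\le\exp(-n^c)$ on a ball of radius $n^c$. By (2), they achieve a stretched exponential error, with probability tending to one, for every target satisfying (4).

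Our results concern the leading term of $\log V_n$. They do not identify lower-order terms, which may matter at practical budgets, and we report no experiments. The Gaussian kernel is covered only on one side. Its space embeds in that of (3) for every $\ell$, so the upper bounds apply with $\ell$ arbitrarily large, but the lower bounds do not apply.

## Appendix A. Proofs

The results rest on two deterministic statements. Proposition 12 carries smallness away from a dense set of nodes. Proposition 15 constructs a function that the nodes do not detect.

### A.1 Preliminaries

Let $W$ be admissible, and let $a_0\ge1$ be an upper bound for $a$. Positive multiples of $W$ are admissible. Since $a$ is non-increasing, $W(s+t)\le W(s)+W(t)$. For $f(x)=\int e^{i\xi\cdot x}\mu(\mathrm d\xi)$, define the Beurling algebra norm

$$
\|f\|_W=\int e^{W(|\xi|)}\,|\mu|(\mathrm d\xi).
$$

This norm is translation invariant, dominates the supremum norm, and satisfies $\|fg\|_W\le\|f\|_W\|g\|_W$. Restriction to a line does not increase it. For a unit vector $\theta$, the function $x\mapsto F(\theta\cdot x)$ has the same norm as $F$.

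Let $f_T$ be obtained by restricting $\mu$ to $\mathsf B(0,T)$. For $|\xi|\le T$, we have $a(T)|\xi|\le W(|\xi|)$. Hence, if $\|f\|_W\le1$, the function $f_T$ is entire and

$$
\|f-f_T\|_\infty\le e^{-W(T)},\qquad |f_T(x+iy)|\le1\quad\text{for }|y|\le a(T).\tag{8}
$$

Under (H1), fix $\varepsilon\in(0,1)$, and put $W_\pm=(1\pm\varepsilon)W$ and $G(x)=e^{-|x|^2}$. There is $C_\varepsilon\ge1$ such that

$$
\|f\|_{W_-}\le C_\varepsilon\|f\|_k,\qquad \|Gh\|_k\le C_\varepsilon\|h\|_{W_+},\qquad |\widehat{Gh}|\le C_\varepsilon\|h\|_{W_+}S^{1/2}.\tag{9}
$$

The first bound follows from the Cauchy–Schwarz inequality, since $\int Se^{2W_-}<\infty$. For the other two, let $\mu$ be the measure representing $h$. Then $S^{-1/2}\le Ce^{W_+}$, and subadditivity gives $e^{W_+}|\widehat{Gh}|\le(e^{W_+}\widehat G)*(e^{W_+}|\mu|)$. Young's inequality concludes, because $e^{W_+}\widehat G\in L^2\cap L^\infty$.

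The next lemma lets us work with finitely many layers.

**Lemma 9.** *There is a function $\chi$, depending only on $q$, with $\chi(\delta)\to0$ as $\delta\to0$, such that the following hold.*

*(a) If $u\in[0,1]$ and $0\le v\le u+\delta$, then $r_n(u)+\Lambda_n(v/D)\le\{1+\chi(\delta)\}H_{n,D}$.*

*(b) For every integer $m\ge3$, there is $j\in\{3,\dots,m\}$ with*

$$
r_n(j/m)+\Lambda_n\big((j-2)/(mD)\big)\ge\{1-\chi(3/m)\}H_{n,D}.
$$

*Proof.* Since $a$ is non-increasing, $\Lambda_n$ is concave. It is also non-decreasing, with $\Lambda_n(0)=0$. Let $\chi_0$ be the modulus of continuity of $(1-u)^{1/q}$ on $[0,1]$, and put $\chi(\delta)=\delta+\chi_0(\delta)$. Then $|r_n(u)-r_n(u')|\le\chi_0(|u-u'|)H_{n,D}$.

For (a), compare with $u'=(u+\delta)/(1+\delta)$, for which $\Lambda_n(v/D)\le(1+\delta)\Lambda_n(u'/D)$. For (b), let $u$ attain the maximum in (6), and take $j=\min\{m,\lfloor mu\rfloor+3\}$. Then $j/m\le u+3/m$ and $(j-2)/m\ge(1-2/m)u$. ∎

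Assume (H2). Given $\varepsilon>0$, fix an integer $m\ge3$ with $(1+1/m)^{1/q}<1+\varepsilon$, and define

$$
\begin{aligned}
\mathsf C_j&=\{x:\|x\|_\star\le r_n(j/m)\}+\mathsf B(0,1+\sqrt d), &&3\le j\le m,\\
\mathsf A_j&=\{x:n^{(j-1)/m}<np(x)\le n^{j/m}\}, &&0\le j\le m+1.
\end{aligned}
$$

Put $u_j=\max\{j-1,0\}/m$. By (4), for large $n$,

$$
|x|\le\|x\|_\star\le r_n(u_j)+\varepsilon r_n(0),\qquad x\in\mathsf A_j.\tag{10}
$$

Moreover, $p$ is bounded, and for every $s\in(0,1)$,

$$
\int_{\{p\le t\}}p\le t^{1-s}\int p^s,\qquad\text{where }\int p^s<\infty.\tag{11}
$$

**Lemma 10.** *Assume (H2), and let the nodes be independent.*

*(a) For large $n$, outside an event of probability at most $\exp(-n^c)$, the following holds for $3\le j\le m$. Every cube of the grid of side $n^{-(j-1)/(md)}$ that meets $\mathsf C_j$ contains a node.*

*(b) Almost surely, for all large $n$, every node lies in some $\mathsf A_j$, and the nodes in $\mathsf A_j$ can be split into $3m$ sets, each $n^{-(j+1)/(md)}$-separated.*

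*Proof.* On the cubes in (a), we have $p\ge n^{-1+j/m-o(1)}$. Each is therefore empty with probability at most $\exp(-n^{1/m-o(1)})$. Their number is polynomial in $n$, and a union bound proves (a).

By (11) with $s$ small, $\sum_i\mathbb P[p(x_i)\le i^{-1-1/m}]<\infty$. The Borel–Cantelli lemma and the boundedness of $p$ give the first claim in (b).

A ball of radius $n^{-(j+1)/(md)}$ meets $\mathsf A_j$ in a set of $p$-mass at most $Cn^{-1-1/m}$. The probability that some node has at least $3m$ other nodes of $\mathsf A_j$ within this distance is thus at most $n(Cn^{-1/m})^{3m}=\mathcal O(n^{-2})$. These probabilities are summable. When no such node exists, greedy colouring gives the $3m$ sets. ∎

### A.2 The continuation estimate

We start with a sampling inequality of the type studied by Rieger and Zwicknagl (2010). Put $c_1=1/(14a_0\sqrt d)$.

**Lemma 11.** *Let $\|f\|_W\le1$, $T\ge1$ and $\rho(\mathsf Y,\mathsf B(x,\sqrt d))\le c_1/T$. Then*

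$$
|f(x)|\le2\sup_{\mathsf Y}|f|+3e^{-W(T)}.
$$

*Proof.* Let $l=\lceil W(T)\rceil\le2a_0T$, and set

$$
g(y)=f_T(y)\prod_{j=1}^d\Big\{\frac{\sin 3(y_j-x_j)}{3(y_j-x_j)}\Big\}^l.
$$

Then $|g|\le|f_T|\le1$ and $g(x)=f_T(x)$. Outside $\mathsf B(x,\sqrt d)$, we have $|g|\le3^{-l}\le e^{-W(T)}$.

The spectrum of $g$ lies in the ball of radius $T+3l\sqrt d\le T/(2c_1)$. By Bernstein's inequality, $g$ has Lipschitz constant at most $T\|g\|_\infty/(2c_1)$. Hence $|g|\le\sup_{\mathsf Y}|g|+\|g\|_\infty/2$ on $\mathsf B(x,\sqrt d)$. With (8), this gives $\|g\|_\infty\le2\sup_{\mathsf Y}|f|+2e^{-W(T)}$. A second use of (8) concludes. ∎

The next proof iterates the classical estimate for continuation along a strip, of which Trefethen (2020, Theorem 4.1) gives a sharp form. The width of the strip is adjusted at each step.

**Proposition 12.** *Let $W$ be admissible and $\varepsilon\in(0,1)$. There is $C$ with the following property. Let $\|f\|_W\le1$, $N\ge1$ and $2\le M\le W(N)$. Suppose that $|f|\le e^{-W(N)}$ on a set $\mathsf Y$ with $\rho(\mathsf Y,\mathsf B(x,1+\sqrt d))\le c_1/N$. Then*

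$$
|f(z)|\le5e^{-M}\qquad\text{whenever}\quad|z-x|\le\max\{1,(1-\varepsilon)\Lambda(N)-C\log M\}.
$$

*Proof.* We first record the strip estimate. Let $h$ be the harmonic measure of the slit $[-1/a_0,0]$ in the strip $|\operatorname{Im}\zeta|<1$. It is continuous and positive on $\{iy:|y|<1\}$. By Hopf's lemma, its normal derivatives at $\pm i$ are nonzero. Hence $h(iy)\ge c_0\cos(\varpi y/2)$ for some $c_0\in(0,1]$. The maximum principle in the right half-strip gives $h(t)\ge c_0e^{-\varpi t/2}$ for $t\ge0$.

Suppose that $\phi$ is holomorphic and bounded by $1$ in the strip, and bounded by $\delta<1$ on the slit. The two-constants theorem yields

$$
|\phi(t)|\le\delta^{\,c_0e^{-\varpi t/2}},\qquad t\ge0.\tag{12}
$$

Put $Q=2e^{\varpi K/2}/c_0$, and fix $K$ so large that $(1-\varepsilon)(2/\varpi)(1+\log Q)\le K$. Let $M_j=W(N)Q^{-j}$, and choose $T_j$ with $W(T_j)=M_j$ and $T_0=N$. Let $J$ be the largest index with $M_J\ge M$. By Lemma 11, the function $g=f/5$ satisfies $|g|\le e^{-M_0}$ on $\mathsf B(x,1)$.

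Suppose that $j<J$ and $|g|\le e^{-M_j}$ on $\mathsf B(x,r)$, where $r\ge1$. For a unit vector $\theta$, set

$$
\phi(\zeta)=g_{T_j}\big(x+\{r+a(T_j)\zeta\}\theta\big).
$$

By (8), the bound (12) applies with $\delta=2e^{-M_j}$. It gives $|\phi(t)|\le2e^{-2M_{j+1}}$ for $0\le t\le K$. Using (8) again, and $M_{j+1}\ge2$, we obtain

$$
|g|\le3e^{-2M_{j+1}}\le e^{-M_{j+1}}\qquad\text{on }\mathsf B(x,r+Ka(T_j)).
$$

By induction, $|g|\le e^{-M}$ on the ball of radius $1+K\sum_{j=0}^{J-1}a(T_j)$.

It remains to compare this radius with $\Lambda$, which we define by (5) for all positive arguments. On $[T_j,T_{j-1}]$, we have $W(t)\le a(T_j)\min\{t,QT_j\}$. Therefore

$$
\Lambda(T_{j-1})-\Lambda(T_j)\le\frac2\varpi(1+\log Q)\,a(T_j)\le\frac{Ka(T_j)}{1-\varepsilon}.
$$

Summing over $1\le j\le J$ shows that the radius is at least $(1-\varepsilon)\{\Lambda(N)-\Lambda(T_J)\}-Ka_0$. Finally, $W(T_J)<QM$ implies $T_J\le CM^{1/\kappa}$, so that $\Lambda(T_J)\le C\log M$. ∎

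### A.3 Functions that the nodes do not detect

Our substitute for a bump is the density of an infinitely divisible law with only positive jumps. Such a density has a very thin left tail. For linear $W$, it is a variant of the Landau density. The underlying balance between Fourier decay and spatial decay was studied by Hirschman (1950a). We need it in a form that controls all exponential tilts.

**Lemma 13.** *Let $W$ be admissible and $\varepsilon>0$. There are a function $F\ge0$ on $\mathbb R$, with $F(0)>0$ and $\|F\|_W<\infty$, and a constant $C_F$ such that $F_\lambda(t)=e^{-\lambda t}F(t)$ satisfies*

$$
\|F_\lambda\|_W\le\exp\big[\lambda\{(1+\varepsilon)\Lambda(\lambda)+C_F\}\big],\qquad\lambda\ge1.
$$

*Proof.* Since $\int_0^\infty(1-\cos s)s^{-2}\,\mathrm ds=\varpi/2$, we can choose $\delta\in(0,1)$ with

$$
(1+\varepsilon)\frac2\varpi\,e^{-\delta}\int_\delta^{1/\delta}\frac{1-\cos s}{s^2}\,\mathrm ds\ge1+\frac\varepsilon2.
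$$

Define $\varrho(\mathrm ds)=(1+\varepsilon)(2/\varpi)\,a(\delta/s)s^{-2}\,\mathrm ds$ on $(0,1)$. This measure has bounded support and $\int s^2\varrho(\mathrm ds)<\infty$. By the Lévy–Khintchine formula (Sato, 1999, Theorems 8.1 and 25.17), there is a random variable $Z$ with

$$
\mathbb Ee^{-\zeta Z}=e^{\psi(\zeta)},\qquad\psi(\zeta)=\int(e^{-\zeta s}-1+\zeta s)\,\varrho(\mathrm ds),\qquad\zeta\in\mathbb C.
$$

For $\lambda\ge1$, split the integral at $s=\delta/\lambda$ and substitute $t=\delta/s$ in the second part. This gives

$$
\psi(\lambda)\le\frac{\lambda^2}2\int_0^{\delta/\lambda}s^2\varrho(\mathrm ds)+\lambda\int_{\delta/\lambda}^1s\,\varrho(\mathrm ds)\le\lambda\{(1+\varepsilon)\Lambda(\lambda)+C\}.\tag{13}
$$

For $\lambda\ge0$ and $\xi\in\mathbb R$,

$$
\psi(\lambda)-\operatorname{Re}\psi(\lambda+i\xi)=\int e^{-\lambda s}(1-\cos\xi s)\,\varrho(\mathrm ds)\ge0.
$$

Put $\bar\lambda=\max\{1,\lambda\}$. If $|\xi|\ge\bar\lambda/\delta^2$, restrict this integral to $\delta/|\xi|\le s\le1/(\delta|\xi|)$. On that range, $s<1$, $\lambda s\le\delta$ and $a(\delta/s)\ge a(|\xi|)$. By the choice of $\delta$, the integral is at least $(1+\varepsilon/2)W(|\xi|)$. Consequently,

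$$
\int|e^{\psi(\lambda+i\xi)}|\,e^{W(|\xi|)}\,\mathrm d\xi
\le e^{\psi(\lambda)}\Big\{\frac{2\bar\lambda}{\delta^2}e^{a_0\bar\lambda/\delta^2}+\int e^{-\varepsilon W(|\xi|)/2}\,\mathrm d\xi\Big\}
\le e^{\psi(\lambda)+C\bar\lambda}.
$$

Taking $\lambda=0$ shows that $Z$ has a continuous density $F$ with $\|F\|_W<\infty$. Since $\widehat{F_\lambda}(\xi)=e^{\psi(\lambda+i\xi)}/(2\varpi)$, the stated bound follows from (13). A translation makes $F(0)>0$ and changes only $C_F$. ∎

A very small correction now makes $F$ vanish exactly on a distant set of nodes. For separated nodes, the required distance depends on their spacing. For arbitrary nodes, it depends on their number. This is the source of the difference between $H_{n,d}$ and $H_{n,1}$.

**Lemma 14.** *Let $W$, $\varepsilon$ and $F$ be as in Lemma 13. There is $C_1$ with the following property. Let $1\le N_*\le N<\infty$ with $ne^{-N_*}\le1/2$, and let $\theta$ be a unit vector. Let $\mathsf Y$ consist of at most $n$ points, all satisfying*

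$$
\theta\cdot y\le-(1+\varepsilon)\Lambda(N)-C_1.
$$

*(a) For $y\in\mathsf Y$, $F(\theta\cdot y)\le e^{-2N}$.*

*(b) Suppose that $\mathsf Y$ is $1/N$-separated, or has at most $N/N_*$ points. Then there is a real function $E$ with $\|E\|_W\le2ne^{-N_*}$ and $E(y)=F(\theta\cdot y)$ for $y\in\mathsf Y$.*

*Proof.* Take $C_1=C_F+C_2+2$, where $C_2>0$ is chosen below. By Lemma 13,

$$
e^{\lambda t}\|F_\lambda\|_W\le e^{-(C_2+2)\lambda}\qquad\text{for }1\le\lambda\le N,\quad t\le-(1+\varepsilon)\Lambda(N)-C_1.\tag{14}
$$

Since $F(t)=e^{Nt}F_N(t)$, this proves (a).

Suppose that $\mathsf Y$ is $1/N$-separated. Fix a real, even Schwartz function $\varphi$ on $\mathbb R^d$ with compact spectrum and $\varphi(0)=1$. After a dilation, $\sum_{y\ne0}|\varphi(y)|\le1/2$ over every $1$-separated set containing $0$. The matrix $[\varphi(N(y-y'))]_{y,y'\in\mathsf Y}$ then has an inverse whose $\ell^1$ operator norm is at most $2$.

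Hence there are combinations $\varphi_y$ of the functions $\varphi(N(\cdot-y'))$, with coefficients of $\ell^1$ norm at most $2$, such that $\varphi_y(y')=\mathbf 1_{y=y'}$ on $\mathsf Y$. Their spectra lie in $\mathsf B(0,CN)$, so $\|\varphi_y\|_W\le e^{C_2N}$ for a constant $C_2$ that depends only on $\varphi$ and $a_0$. Set

$$
E(x)=\sum_{y\in\mathsf Y}\varphi_y(x)\,e^{N\theta\cdot y}F_N(\theta\cdot x).
$$

This function has the required values, and (14) gives $\|E\|_W\le ne^{-2N}$.

Suppose instead that $\mathsf Y$ has at most $N/N_*$ points. Define $E$ by

$$
F(\theta\cdot x)-E(x)=F(\theta\cdot x)\prod_{y\in\mathsf Y}\big\{1-e^{-N_*\theta\cdot(x-y)}\big\}.
$$

The right-hand side vanishes on $\mathsf Y$. In the expansion of the product, a subset $I$ of size $l\ge1$ contributes $\pm\exp(N_*\sum_{y\in I}\theta\cdot y)\,F_{lN_*}(\theta\cdot x)$. By (14) with $\lambda=lN_*\le N$, this term has norm at most $e^{-lN_*}$. Thus $\|E\|_W\le\sum_{l\ge1}(ne^{-N_*})^l\le2ne^{-N_*}$. ∎

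Because the norm is submultiplicative, groups of nodes with different spacings can be treated by separate factors.

**Proposition 15.** *Assume (H1), and fix $\varepsilon\in(0,1)$ and $K\in\mathbb N$. There are a constant $C$ and a function $\Phi\in\mathcal H_k$, with $0\le\Phi\le CG$, $\Phi(0)>0$ and $|\widehat\Phi|^2\le CS$, such that the following holds.*

*Let $z\in\mathbb R^d$, let $\eta=e^{-L}$ with $L\in[1,\infty]$, and let $N_*\ge1$ satisfy $ne^{-N_*}\le1/2$. Suppose that the nodes are split into sets $\mathsf Y_1,\dots,\mathsf Y_K$, and that there are numbers $N_j\in[N_*,\infty)$ with*

$$
|z-y|\ge(1+\varepsilon)^3\Lambda(N_j)+C,\qquad y\in\mathsf Y_j.\tag{15}
$$

*Suppose also that each $j$ satisfies one of three conditions: (i) $\mathsf Y_j$ is $1/N_j$-separated; (ii) $\mathsf Y_j$ has at most $N_j/N_*$ points; (iii) $N_j\ge L$. Then there is $f_z\in\mathcal H_k$ with*

$$
\|f_z-\Phi(\cdot-z)\|_k\le Cne^{-N_*},\qquad\max_i|f_z(x_i)|\le C\eta e^{-N_*}.\tag{16}
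$$

*Proof.* By stationarity, we may take $z=0$. Let $F$ be given by Lemma 13 for the weight $W_+$, whose logarithmic integral is $(1+\varepsilon)\Lambda$. Choose a finite set $\Theta$ of unit vectors such that every $y\in\mathbb R^d$ satisfies $\theta\cdot y\le-|y|/(1+\varepsilon)$ for some $\theta\in\Theta$. Split each $\mathsf Y_j$ accordingly into sets $\mathsf Y_{j,\theta}$. If $C$ is large, (15) shows that Lemma 14 applies to $\mathsf Y_{j,\theta}$, with the weight $W_+$ and $N=N_j$.

Let $E_{j,\theta}$ be the correction from Lemma 14(b) in cases (i) and (ii), and let it be zero otherwise. Define

$$
\Phi(x)=G(x)\prod_{\theta\in\Theta}F(\theta\cdot x)^K,\qquad f_0(x)=G(x)\prod_{j=1}^K\prod_{\theta\in\Theta}\big\{F(\theta\cdot x)-E_{j,\theta}(x)\big\}.
$$

The properties of $\Phi$ follow from Lemma 13 and (9). The number of factors is fixed, and each has $W_+$-norm at most $\|F\|_{W_+}+1$. Telescoping the product and using (9) gives the first bound in (16).

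At a node in case (i) or (ii), one factor vanishes. At any other node, one factor is at most $e^{-2N_j}\le\eta e^{-N_*}$ by Lemma 14(a), and the remaining factors are bounded. ∎

### A.4 Proofs of Theorems 2 and 3 and of Corollary 4

*Proof of Theorem 2(a).* Fix $\varepsilon$ and $m$, and work on the event of Lemma 10(a). Let $j$ be given by Lemma 9(b) with $D=d$, and put

$$
N=\min\{n^{(j-2)/(md)},L_n\}/a_0,\qquad M=2(\log n)^A.
$$

Then $W_-(N)\le L_n$ and $\Lambda(N)\ge\Lambda_n((j-2)/(md))-C$. For large $n$, we have $M\le W_-(N)$, by (H3) and $j\ge3$. The fill distance of the nodes on $\mathsf C_j$ is at most $\sqrt d\,n^{-(j-1)/(md)}\le c_1/N$.

Let $f$ make the denominator in (1) equal to one. By (9), $\|f/C_\varepsilon\|_{W_-}\le1$, and $|f|\le\eta\le e^{-W_-(N)}$ at the nodes. Apply Proposition 12, with the weight $W_-$, at every $x$ with $\|x\|_\star\le r_n(j/m)$. Since $|\cdot|\le\|\cdot\|_\star$, we obtain $|f(z)|\le5C_\varepsilon e^{-M}$ whenever

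$$
\|z\|_\star\le r_n(j/m)+(1-\varepsilon)^2\Lambda_n\big((j-2)/(md)\big)-C\log\log n.
$$

As $H_n\ge r_n(0)$, we have $\log\log n=o(H_n)$. The last radius is therefore at least $[(1-\varepsilon)^2\{1-\chi(3/m)\}-o(1)]H_n$. This factor can be made arbitrarily close to one. The exceptional probabilities $\exp(-n^c)$ are summable, and (1) gives the claim. ∎

*Proof of Theorem 2(b).* Fix $\varepsilon$ and $m$, and work on the event of Lemma 10(b). It splits the nodes into $K=3m(m+2)$ sets. To each set contained in $\mathsf A_j$, attach the number $\min\{n^{(j+1)/(md)},L_n\}$. The set then satisfies (i) or (iii) of Proposition 15. Take $N_*=\min\{n^{1/(md)},L_n\}$, which grows faster than every power of $\log n$.

Since $(j+1)/m\le u_j+2/m$, Lemma 9(a) and (10) show that (15) holds, for large $n$, whenever

$$
|z|\ge\big[(1+\varepsilon)^3\{1+\chi(2/m)\}+2\varepsilon\big]H_n.
$$

Given $\varepsilon'>0$, we may therefore choose $\varepsilon$ and $m$ so that, almost surely for large $n$,

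$$
\text{a function }f_z\text{ satisfying (16) exists for every }|z|\ge(1+\varepsilon')H_n.\tag{17}
$$

Because $0\le\Phi\le CG$ and $\Phi\ne0$, the transform $\widehat\Phi$ is real-analytic and nonzero almost everywhere. If $g\in\mathcal H_k$ is orthogonal to all translates of $\Phi$, the integrable function $\widehat\Phi\,\overline{\widehat g}/S$ has zero Fourier transform, so $g=0$. The translates of $\Phi$ thus span a dense subspace of $\mathcal H_k$.

Given $\delta>0$, choose a finite combination $g=\sum_lc_l\Phi(\cdot-y_l)$ with $g(0)^2/\|g\|_k^2\ge k(0,0)-\delta$. For $|z|\ge(1+2\varepsilon')H_n$, insert $\sum_lc_lf_{z+y_l}$ in (1). By (16), $\sigma_n(z)^2\ge k(0,0)-\delta-o(1)$, uniformly in $z$. The reverse bound is in (2). ∎

*Proof of Theorem 3.* By (4), $\log\Pi(\|x\|_\star>r)\sim-br^q$ as $r\to\infty$. Take $A>\max\{1,q\}$, so that $H_n^q=o((\log n)^A)$. Theorem 2(a) and (2) give

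$$
V_n^{1/2}\le e^{-(\log n)^A}+k(0,0)^{1/2}\,\Pi\big(\|x\|_\star>(1-\varepsilon)H_n\big)\le\exp\big[-\{b(1-\varepsilon)^q-o(1)\}H_n^q\big].
$$

This bound fails with probability at most $\exp(-n^c)$, and $V_n\le k(0,0)$ always. The corresponding bound therefore holds for $\mathbb EV_n$.

For the lower bound, choose $e$ with $|e|=\|e\|_\star=1$, and let $z=(1+\varepsilon')H_ne$. Since $\Phi$ is continuous and non-negative with $\Phi(0)>0$, the function in (17) satisfies

$$
\Pi(f_z)\ge c\inf_{\mathsf B(z,1)}\pi-Cne^{-N_*}\ge\exp\big[-\{b(1+\varepsilon')^q+o(1)\}H_n^q\big].
$$

By (16), the denominator in (1) is bounded for $f=f_z$. This proves the almost sure lower bound. The bound holds with probability tending to one, so it also gives the lower bound for $\mathbb EV_n$. Let $\varepsilon$ and $\varepsilon'$ tend to zero. ∎

*Proof of Corollary 4.* Take $L_n=\exp\{(\log\log n)^2\}$, which satisfies (H3). Then $\Lambda(L_n)\le a_0(\log\log n)^2$, so $H_n\sim r_n(0)$. Theorem 3 gives $V_n=n^{-2/\beta+o(1)}$. By the left-hand side of (1), the squared worst-case error of the given rule is at least $V_n-\exp\{2(\log n)^A-2L_n\}$. The subtracted term is negligible. ∎

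### A.5 Proof of Proposition 1

The lower bound $cn^{-\alpha/d}$ holds for every design, because $\pi$ is bounded below on a cube (Bandoni et al., 2026, Section 4.6). By Lemma 10(b) and (10), almost surely all nodes eventually satisfy $|x_i|\le(1+\varepsilon)r_n(0)$. Translate a fixed non-negative smooth bump of compact support to $(1+2\varepsilon)r_n(0)e$, where $|e|=\|e\|_\star=1$. It vanishes at the nodes and has integral $n^{-(1+2\varepsilon)^q/\beta+o(1)}$ against $\Pi$. This proves the lower bound.

For the upper bound, we use the following sampling inequality (Narcowich et al., 2005, Theorem 2.12). If $f$ vanishes on a subset of a unit cube with sufficiently small fill distance $h$, then its $L^2$ norm on the cube is at most $Ch^\alpha$ times its Sobolev norm of order $\alpha$ on the cube.

Work on the event of Lemma 10(a), and let $f$ vanish at the nodes, with $\|f\|_k\le1$. Summing the squared inequality over the unit lattice cubes that meet $\{\|x\|_\star\le r_n(j/m)\}$ bounds the $L^2$ norm of $f$ on that set by $Cn^{-\alpha(j-1)/(md)}$.

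For $3\le j\le m-1$, consider the shell $r_n((j+1)/m)<\|x\|_\star\le r_n(j/m)$. There, $\pi$ has $L^2$ norm at most $n^{-\{1-(j+1)/m\}/\beta+o(1)}$. The region beyond $r_n(3/m)$ has $\Pi$-mass at most $n^{-(1-3/m)/\beta+o(1)}$, and $f$ is bounded. Applying the Cauchy–Schwarz inequality on each shell gives

$$
|\Pi(f)|\le n^{-(1-3/m)\min\{\alpha/d,\,1/\beta\}+o(1)}.
$$

Let $m\to\infty$. ∎

### A.6 Proofs for the examples

*Proof of Proposition 5.* Let $\Sigma$ be the covariance matrix. Condition (H2) holds with $q=2$, $b=1/(2s^2)$ and $\|x\|_\star=s|\Sigma^{-1/2}x|$. The weight $W(t)=(\ell/2)\,t\,\{\log(e^{1+\tau}+t)\}^{-\tau}$ is admissible. For $\tau<1$,

$$
\Lambda(N)\sim\frac{\ell\,(\log N)^{1-\tau}}{\varpi(1-\tau)},
$$

while $\Lambda(N)=\mathcal O(\log\log N)$ for $\tau\ge1$. Hence $H_n\sim r_n(0)$ if $\tau>1/2$, and $H_n\sim\Lambda(n^{1/d})$ if $\tau<1/2$. If $\tau=1/2$, the Cauchy–Schwarz inequality and its equality case give

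$$
\frac{H_n}{\sqrt{\log n}}\to\max_{0\le u\le1}\Big\{\sqrt{\frac{2s^2(1-u)}\beta}+\frac{2\ell}\varpi\sqrt{\frac ud}\Big\}=\Big(\frac{2s^2}\beta+\frac{4\ell^2}{\varpi^2d}\Big)^{1/2}.
$$

Substitute these values in (7). ∎

*Proof of Proposition 6.* If $q<1$, then $\Lambda(n)=\mathcal O(\log n)=o(r_n(0))$, so $H_n\sim r_n(0)$. If $q=1$ and $W(t)=\ell t/2$, the function maximised in (6) is affine in $u$. Its maximum is $\max\{1/(\beta b),\ell/(\varpi d)\}\log n$. Apply (7). ∎

*Proof of Proposition 7.* Put $R=n^{1/(\beta(\nu+d))}$ and fix $\varepsilon\in(0,1)$. On $\mathsf B(0,R^{1-\varepsilon}+2\sqrt d)$, we have $np\ge cn^\varepsilon$. With probability tending to one, every grid cube of side $n^{-\varepsilon/(2d)}$ in this ball contains a node. Lemma 11 and (9) then give $\sigma_n\le\exp(-n^c)$ on $\mathsf B(0,R^{1-\varepsilon})$.

Since $S$ is bounded, $\|f\|_{L^2}\le C\|f\|_k$. The $L^2$ norm of $\pi$ outside $\mathsf B(0,r)$ is at most $Cr^{-(\nu+d/2)}$. Therefore $V_n^{1/2}\le CR^{-(1-\varepsilon)(\nu+d/2)}$.

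For the lower bound, let $\mathcal N$ be the closed subspace of $\mathcal H_k$ of functions that vanish at the nodes. Apply Proposition 15 in case (ii), with $K=1$, $N_1=n^2$ and $N_*=n$. If no node lies within $C\log n$ of $z$, then $\Phi(\cdot-z)$ is within $Cne^{-n}$ of $\mathcal N$.

Let $\mathsf E$ be the set of such $z$ in the annulus $R^{1+\varepsilon}\le|z|\le2R^{1+\varepsilon}$. A given point of the annulus lies outside $\mathsf E$ with probability at most $C(\log n)^dn^{-\varepsilon}$. By Markov's inequality, $\operatorname{vol}(\mathsf E)\ge cR^{(1+\varepsilon)d}$ with probability tending to one.

Let $g=\Phi*\mathbf 1_{\mathsf E}$. Its distance from $\mathcal N$ is at most $Cne^{-n}\operatorname{vol}(\mathsf E)$. Using $|\widehat\Phi|^2\le CS$, Plancherel's identity and $\Phi\ge0$, we have

$$
\|g\|_k\le C\operatorname{vol}(\mathsf E)^{1/2},\qquad\Pi(g)\ge c\operatorname{vol}(\mathsf E)\,R^{-(1+\varepsilon)(\nu+d)}.
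$$

Inserting the projection of $g$ onto $\mathcal N$ in (1) gives $V_n^{1/2}\ge cR^{-(1+\varepsilon)(\nu+d/2)}$. Let $\varepsilon\to0$. ∎

### A.7 Proof of Theorem 8

(a) Fix $\varepsilon$ and $m$ as in Section A.1, and use (11) with $s<1/(m+1)$. The expected number of nodes outside $\bigcup_j\mathsf A_j$ tends to zero, and the expected number in $\mathsf A_j$ is at most $Cn^{j/m+s}$. These expectations involve only the marginal law. By Markov's inequality, with probability tending to one, all nodes lie in $\bigcup_j\mathsf A_j$, and each $\mathsf A_j$ contains at most $n^{(j+1)/m}$ of them.

Apply Proposition 15 to these $m+2$ sets, with

$$
N_j=\min\{n^{(j+2)/m},L_n\},\qquad N_*=\min\{n^{1/m},L_n\}.
$$

Each set satisfies (ii) or (iii). Since $(j+2)/m\le u_j+3/m$, Lemma 9(a) with $D=1$ and (10) give (17) with $H_{n,1}$ in place of $H_n$, for suitable $\varepsilon$ and $m$. The lower bound follows as in the proof of Theorem 3.

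(b) In view of (a), only the upper bound is needed. By (H2), the density $\int_0^\infty t^{d-1}p(t\theta)\,\mathrm dt$ of the direction $\theta$ is bounded above and away from zero. The conditional density of the radius is thus at least $ct^{d-1}p(t\theta)$. Each ray carries $n^{1-o(1)}$ nodes.

Fix $\varepsilon$ and $m$, and let $j$ be given by Lemma 9(b) with $D=1$. Put $t_\theta=\max\{3,r_n(j/m)/\|\theta\|_\star\}$. With probability tending to one, the following three properties hold.

1. The sampled directions have fill distance at most $CJ_n^{-1/d}$ on the unit sphere.
2. On every sampled ray, the radii have fill distance at most $J_n^{-1}$ on $[0,3]$.
3. On every sampled ray, the radii have fill distance at most $n^{-(j-1)/m}$ on $[1,t_\theta+2]$.

Indeed, the relevant caps and intervals have mass at least $cJ_n^{-(d-1)/d}$, $cJ_n^{-d}$ and $n^{-1+1/m-o(1)}$, respectively, and union bounds apply.

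Let $f$ make the denominator in (1) equal to one, and put $g=f/C_\varepsilon$ and $M=2(\log n)^A$. For each sampled direction, the function $t\mapsto g(t\theta)$ has $W_-$-norm at most one. By property 3, Proposition 12 applies to it in dimension one, at every centre in $[3,t_\theta]$, with $N=\min\{n^{(j-2)/m},L_n\}/a_0$. Given $\varepsilon'>0$, choose $\varepsilon$ small and $m$ large. As in the proof of Theorem 2(a),

$$
|g(t\theta)|\le5e^{-M}\qquad\text{for }t\ge3,\quad\|t\theta\|_\star\le(1-\varepsilon')H_{n,1}.
$$

Let $\mathsf Y$ be the union of these segments and the nodes, so that $|g|\le5e^{-M}$ on $\mathsf Y$. By properties 1 and 2, its fill distance on $\{\|z\|_\star\le(1-2\varepsilon')H_{n,1}\}$ is at most $CH_{n,1}J_n^{-1/d}$.

Take $T=J_n^{1/(2d)}$, which grows faster than every power of $\log n$. For large $n$, the last fill distance is at most $c_1/T$, and $W_-(T)\ge M$. Lemma 11, now in dimension $d$, gives $|g(z)|\le13e^{-M}$ whenever $\|z\|_\star\le(1-3\varepsilon')H_{n,1}$. This is the conclusion of Theorem 2(a) with $H_{n,1}$ in place of $H_n$. The upper bound on $V_n$ follows from (2) as before. ∎
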